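# Exact distribution of the maximum likelihood estimate for a signal with bounded $n$-th derivative in white noise

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05, 62E15, 60H10, 49K15.

*Key words and phrases.* Nonparametric maximum likelihood, maximum principle, exact distribution, hidden Markov process, exclusion process.

**Abstract.** The distribution of the maximum likelihood estimate is found for a signal in white noise whose $n$-th derivative is bounded by a known constant. The result holds for every $n\ge1$, every signal of the class and every noise level. The adjoint variable of the maximum principle has an explicit positive density with respect to a Gaussian measure. The error, the adjoint variable and their first $n-1$ derivatives form one component of a Markov process, whose other component is a configuration of $n$ particles on a ring of $2n$ sites. This gives a product formula of Chernoff's type for their density at a point. Its factors are Feynman–Kac solutions of a linear Kolmogorov system. If the $n$-th derivative of the signal stays away from the bound, the small noise limit law at almost every point and the exact constant of the quadratic risk are expressed through the unique normalized nonnegative stationary solution of this system.

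## 1. Introduction

An unknown signal $x(t)$ is observed in white noise:

$$da(t)=x(t)\,dt+\varepsilon\,dw(t),\qquad 0\le t\le 1. \tag{1.1}$$

Here $w$ is a standard Wiener process and $\varepsilon>0$. The signal is known to lie in the class

$$\mathbf K_n=\{x:\ x^{(n-1)}\text{ is absolutely continuous},\ |x^{(n)}|\le M\},\qquad M>0, \tag{1.2}$$

and its maximum likelihood estimate $\hat x$ solves the problem

$$\frac12\int_0^1y^2\,dt-\int_0^1y\,da\longrightarrow\min_{y\in\mathbf K_n}. \tag{1.3}$$

Milstein and Nussbaum [8] treated (1.3) as a problem of optimal control. They showed that $\hat x$ is stable under smoothing of the data, and they constructed the estimate for smoothed data from Pontryagin's maximum principle. This tells how to compute the estimate, but not how its error is distributed.

The statistical literature offers a general geometric theory [19] and rates of convergence, see [9] and, for Lipschitz classes, [13], [16], [20]. Distribution theory is available for other constraints. For monotone signals the limit law is Chernoff's. Its density is the product of two values of a function derived from the heat equation [2], [5]. Limit laws for convex regression and for total variation denoising are described as functionals of Brownian motion in [6] and [4]. We know of no published formula for the distribution of the estimate in the class (1.2), either at fixed $\varepsilon$ or in the limit.

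Here we find this distribution by applying the maximum principle to the unsmoothed data. Put $\sigma=(-1)^{n-1}$. The adjoint variable is the integrated residual

$$p(t)=\int_0^t\frac{(t-s)^{n-1}}{(n-1)!}\,\big(\hat x(s)\,ds-da(s)\big), \tag{1.4}$$

and $\hat x^{(n)}=\sigma M\operatorname{sign}p$ wherever $p\neq0$. The pair $(p,\hat x)$ solves a two-point boundary value problem (Section 2), so its value at any time depends on the whole noise. The key observation is that the Jacobian of this problem is a sum of *nonnegative* weights over trajectories of $n$ mutually excluding particles on a ring of $2n$ sites (Section 3).

In Section 4 we obtain the law of the whole path $\hat x$ for all $n$, $\varepsilon$ and $x\in\mathbf K_n$. It shows that the estimate is almost surely bang-bang. For $n\ge2$ it chatters at the two ends of the interval, at an explicit rate, and nowhere else. In Section 5 we show that adjoining the particles produces a Markov process, and we deduce the product formula. Sections 6 and 7 treat the limit $\varepsilon\to0$ under the assumption $\operatorname{ess\,sup}|x^{(n)}|<M$.

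Several ingredients come from elsewhere. Nonlinear changes of variables in Gaussian space [14] were applied to stochastic boundary value problems with smooth coefficients in [10], where nonlinearity is shown to destroy the Markov property. See also [21] on such problems and conditioned diffusions. Positivity of minors for tridiagonal and cyclic differential systems goes back to [17] and underlies [7]. Lemma 3.3 is a formula of Gelfand–Yaglom type [3]. Kolmogorov equations for differential forms, and their relation to stable and unstable manifolds, appear in the physics literature [12], [18]. Section 7 uses Nummelin's splitting [11].

## 2. Reduction of maximum likelihood estimation to a boundary value problem

Dividing $a$, $x$ and $M$ by $\varepsilon$, we may take $\varepsilon=1$. We do so unless $\varepsilon$ appears explicitly, and we replace $[0,1]$ by $[0,T]$. The letters $c,C$ denote positive constants that may change from line to line.

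Put $\theta=x^{(n)}$. Call $h$ *admissible* if $h^{(n-1)}$ is absolutely continuous and $|h^{(n)}+\theta|\le M$. Up to a term free of $h$, the functional (1.3) at $y=x+h$ equals $I_{0,T}(h)$, where

$$I_{s,t}(h)=\frac12\int_s^th^2-\int_s^th\,dw .$$

Integrals of Lipschitz functions with respect to continuous functions are defined by integration by parts.

The *jet* of a function is the vector of its derivatives of orders $0,\dots,n-1$. We write $\eta$ for the jet of $p$, $\xi$ for the jet of $h$, and $z=(\eta,\xi)\in\mathbb R^{2n}$. A pair $(p,h)$ with $p\in C^{n-1}$ and $h$ admissible is an *extremal* if

$$dp^{(n-1)}=h\,dt-dw,\qquad h^{(n)}=u-\theta,\qquad \sigma up=M|p|\quad\text{a.e.} \tag{2.1}$$

Let $\omega(p,y)=\sum_{j=0}^{n-1}(-1)^jy^{(j)}p^{(n-1-j)}$. If $y^{(n-1)}$ is Lipschitz, integration by parts gives

$$\int_s^ty\,dp^{(n-1)}=\omega(p,y)\Big|_s^t-\sigma\int_s^ty^{(n)}p . \tag{2.2}$$

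**Lemma 2.1.** *Let $(p,h)$ and $(\tilde p,\tilde h)$ be extremals and let $y$ be admissible. Then*

$$I_{s,t}(y)-I_{s,t}(h)\ge\frac12\int_s^t(y-h)^2+\omega(p,y-h)\Big|_s^t, \tag{2.3}$$

$$\omega(p-\tilde p,h-\tilde h)\Big|_s^t\ge\int_s^t(h-\tilde h)^2 . \tag{2.4}$$

*In particular, there is at most one extremal with given $\eta(0)=\eta_0$ and $\eta(T)=\eta_1$. If $\eta_0=\eta_1=0$, then $h=\hat x-x$ and $p$ is given by* (1.4).

**Proof.** The left side of (2.3) equals $\frac12\int(y-h)^2+\int(y-h)\,dp^{(n-1)}$. Apply (2.2) and note that $\sigma(y-h)^{(n)}p\le0$. Inequality (2.4) follows from (2.2) and $\sigma(u-\tilde u)(p-\tilde p)\ge0$. The last two assertions follow from (2.4) and (2.3) respectively. ∎

## 3. Smoothing the control. The Jacobian and an exclusion process

Let $\psi$ be a smooth odd nondecreasing function with $\psi(y)=\operatorname{sign}y$ for $|y|\ge1$. In the spirit of [8, Section 5], we replace the maximum condition by a continuous feedback:

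$$dp^{(n-1)}=h\,dt-dw,\qquad h^{(n)}=\sigma M\psi(p/\lambda)-\theta,\qquad 0<\lambda\le1. \tag{3.1}$$

For each continuous $w$, this system defines a $C^1$ flow in $\mathbb R^{2n}$. Its variational equations are

$$\zeta_i'=\zeta_{i+1}\quad(i<2n),\qquad \zeta_{2n}'=\sigma v\,\zeta_1,\qquad v=\frac M\lambda\,\psi'(p/\lambda)\ge0. \tag{3.2}$$

Let $\mathcal S$ be the family of $n$-element subsets of $\{1,\dots,2n\}$, viewed as configurations of particles. Put $S_0=\{n+1,\dots,2n\}$ and $S_1=\{1,\dots,n\}$. We allow two kinds of jumps:

- an *$A$-jump* moves a particle from a site $i+1$ to the empty site $i$;
- a *$B$-jump* moves a particle from site $1$ to the empty site $2n$.

Let $A(S,S')=1$ if an $A$-jump leads from $S$ to $S'$, and $A(S,S')=0$ otherwise. Define the matrix $B$ likewise. For $\mathbf t=(t_1,\dots,t_k)$ and a measure $\ell$, put

$$\Gamma_{s,t}(\mathbf t)=e^{(t_1-s)A}Be^{(t_2-t_1)A}B\cdots Be^{(t-t_k)A},$$

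$$D_{s,t}[\ell]=e^{(t-s)A}+\sum_{k\ge1}\int_{s<t_1<\dots<t_k<t}\Gamma_{s,t}(\mathbf t)\,\ell(dt_1)\cdots\ell(dt_k). \tag{3.3}$$

Thus $D_{s,t}[\ell](S,S')\in[0,\infty]$ is the total mass of the particle trajectories from $S$ to $S'$, when each $A$-jump has weight $dt$ and each $B$-jump has weight $\ell(dt)$. Note that $J_0:=e^{TA}(S_0,S_1)>0$.

**Lemma 3.1.** *Let $\ell_\lambda=v\,dt$. For the flow of* (3.1),

$$\det\big(\partial z_i(t)/\partial z_j(s)\big)_{i\in S',\,j\in S}=D_{s,t}[\ell_\lambda](S,S').$$

**Proof.** Differentiate the minor in $t$ row by row. A row $i<2n$ is replaced by row $i+1$. This gives zero if $i+1\in S'$, and another minor otherwise. Row $2n$ is replaced by $\sigma v$ times row $1$. This gives zero if $1\in S'$. Otherwise, moving the new row to the top produces a second factor $\sigma$. So the matrix $D$ of minors satisfies $D'=D(A+vB)$ and is the identity at time $s$. Iteration gives (3.3). ∎

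**Lemma 3.2.** *Fix a continuous $w$ and $\eta(0)=\eta_0$. For system* (3.1), *the map $\xi(0)\mapsto\eta(T)$ is a diffeomorphism of $\mathbb R^n$. The solution $z_\lambda^{\eta_0,\eta_1}$ with $\eta(T)=\eta_1$ converges uniformly, as $\lambda\to0$, to an extremal $z^{\eta_0,\eta_1}$.*

**Proof.** For fixed $\lambda$ the derivative of the map is bounded, and its determinant is at least $J_0$ by Lemma 3.1. Hadamard's global inverse theorem gives the first assertion.

By (2.2), the integrals of $h_\lambda$ against polynomials of degree less than $n$ do not depend on $\lambda$. Since $|h_\lambda^{(n)}|\le2M$, the family $z_\lambda$ is precompact in the uniform norm. Along a convergent sequence the controls $u_\lambda$ converge weakly, and $\sigma u_\lambda p_\lambda\ge M|p_\lambda|-M\lambda$. So every limit is an extremal. It is unique by Lemma 2.1. ∎

Let $G(s,t)$ be the Green function of $(-1)^nd^{2n}/dt^{2n}$ on $[0,T]$ with zero jets at both ends.

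**Lemma 3.3.** *We have $\Gamma_{0,T}(\mathbf t)(S_0,S_1)=J_0\det\big(G(t_i,t_j)\big)$. Hence $D_{0,T}[\ell](S_0,S_1)=J_0\det(1+G\ell)$, where*

$$\det(1+G\ell):=1+\sum_{k\ge1}\int_{t_1<\dots<t_k}\det\big(G(t_i,t_j)\big)\,\ell(dt_1)\cdots\ell(dt_k). \tag{3.4}$$

**Proof.** Consider (3.2) with $\ell=\sum v_i\delta_{t_i}$ in place of $v\,dt$. Passing the point $t_i$ multiplies the matrix of minors by $1+v_iB$, so the minors are again given by (3.3).

For $(\xi,y)\in\mathbb R^n\times\mathbb R^k$, let $\zeta$ solve

$$\zeta^{(2n)}=\sigma\sum v_iy_i\delta_{t_i},\qquad (\zeta,\dots,\zeta^{(2n-1)})(0)=(0,\xi).$$

We compute the determinant of the linear map

$$(\xi,y)\mapsto\big(\text{jet of }\zeta\text{ at }T,\ (y_i-\zeta(t_i))_{i\le k}\big)$$

by Schur complements in two ways. The lower diagonal block is triangular with unit diagonal, and elimination of $y$ gives $D_{0,T}[\ell](S_0,S_1)$. The upper diagonal block has determinant $J_0$. If the jet at $T$ vanishes, then $\zeta=-\sum v_iy_iG(\cdot,t_i)$. So elimination of $\xi$ gives $J_0\det(\delta_{ij}+G(t_i,t_j)v_j)$. Now compare the coefficients of $v_1\cdots v_k$. ∎

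## 4. Distribution of the estimate at a fixed noise level

Let $\mathbf W_\eta$ denote the law, and the expectation, under which $p$ has initial jet $\eta$ and $p^{(n-1)}$ has Wiener increments. The jet is then a Markov process with a positive Gaussian transition density $q_t(\eta,\eta')$.

Let $\mathbf W_{\eta_0,\eta_1}$ be the corresponding bridge. On $[0,T]$ it is Gaussian with covariance $G$. Its mean is the polynomial $P$ of degree less than $2n$ with end jets $\eta_0,\eta_1$, and

$$q_T(\eta_0,\eta_1)=q_T(0,0)\exp\Big(-\frac12\int_0^T(P^{(n)})^2\Big). \tag{4.1}$$

From now on $\ell$ is the measure $2M\delta(p(t))\,dt$ on the open time interval. For $n=1$, this means $2M$ times the local time (occupation density) of $p$ at zero. For $n\ge2$, the interior zeros of $p$ are almost surely simple by Bulinskaya's lemma [1], and

$$\ell=2M\sum_{p(\tau)=0}\frac{\delta_\tau}{|p'(\tau)|}.$$

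In both cases $\ell_\lambda\to\ell$ vaguely, almost surely. We write $D_{s,t}=D_{s,t}[\ell]$.

Let $\gamma(\mathbf t)$ be the density at the origin of $(p(t_1),\dots,p(t_k))$ under $\mathbf W=\mathbf W_{\eta_0,\eta_1}$. For measurable $F\ge0$,

$$\mathbf W\!\int F(\mathbf t,p)\,\ell(dt_1)\cdots\ell(dt_k)=(2M)^k\!\int\gamma(\mathbf t)\,\mathbf W\big[F(\mathbf t,p)\,\big|\,p(\mathbf t)=0\big]\,d\mathbf t, \tag{4.2}$$

where both integrals are over $t_1<\dots<t_k$. This is the moment formula for local time if $n=1$, and the weighted Rice formula if $n\ge2$, see [15] and [1, Chapters 3 and 6]. (At almost every vector of levels it is the occupation formula. A smooth shift of $p$ that is constant near each $t_i$ carries it to level zero.)

**Lemma 4.1.** *The determinant $\det(1+G\ell)$ is integrable, and $\det(1+G\ell_\lambda)$ converges to it in $L_1(\mathbf W_{\eta_0,\eta_1})$.*

**Proof.** The mean of $v(t_1)\cdots v(t_k)$ tends to $(2M)^k\gamma(\mathbf t)$. Since the covariance of $p$ is $G$, this mean is at most $(2M)^k\det(G(t_i,t_j))^{-1/2}$. So the mean of the $k$-th integrand in (3.4) is at most $(2M)^k\det(G(t_i,t_j))^{1/2}\le C^k$, on a simplex of volume $T^k/k!$. By dominated convergence and (4.2),

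$$\mathbf W\det(1+G\ell_\lambda)\to\mathbf W\det(1+G\ell)<\infty .$$

The integrands in (3.4) are nonnegative and continuous on open simplices. Hence vague convergence gives $\liminf\det(1+G\ell_\lambda)\ge\det(1+G\ell)$ almost surely. Together with convergence of the means, this implies convergence in $L_1$. ∎

Under a $\mathbf W$-expectation, $h$ denotes the solution of $h^{(n)}=\sigma M\operatorname{sign}p-\theta$ with initial jet $\xi$, and

$$\mathcal E_{s,t}=\exp\Big(\int_s^th\,dp^{(n-1)}-\frac12\int_s^th^2\Big).$$

**Theorem 4.1.** *Let $|\theta|\le M$. For all $\eta_0,\eta_1$ and every measurable functional $F\ge0$,*

$$\mathbf EF(z^{\eta_0,\eta_1})=q_T(\eta_0,\eta_1)\int_{\mathbb R^n}\mathbf W_{\eta_0,\eta_1}\big[F(z)\,\mathcal E_{0,T}\,D_{0,T}(S_0,S_1)\big]\,d\xi. \tag{4.3}$$

**Proof.** It is enough to take $F$ bounded and continuous. We begin with (3.1). A superscript $\lambda$ indicates that $h$ is computed from $p$ with $\psi(p/\lambda)$ in place of $\operatorname{sign}p$.

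Let $\varphi\ge0$ be a test function. For fixed $w$, change the variable $\eta_1$ to $\xi=\xi(0)$ by Lemmas 3.1 and 3.2. For fixed $\xi$, the function $h$ is a bounded nonanticipating functional of $p$, so Girsanov's theorem applies. We obtain

$$\int\varphi(\eta_1)\,\mathbf EF(z_\lambda^{\eta_0,\eta_1})\,d\eta_1=\int\mathbf W_{\eta_0}\big[\varphi(\eta(T))F(z^\lambda)\,\mathcal E^\lambda_{0,T}\,D_{0,T}[\ell_\lambda](S_0,S_1)\big]\,d\xi .$$

This is the smoothed form of (4.3) for almost every $\eta_1$.

By (2.2),

$$\log\mathcal E^\lambda_{0,T}=\omega(p,h)\Big|_0^T-\int_0^T\big(M\psi(p/\lambda)-\sigma\theta\big)p-\frac12\int_0^Th^2 . \tag{4.4}$$

Under the bridge, the three terms are at most $C(1+|\xi|)$, $MT$ and $C-c|\xi|^2$ respectively. Hence

$$\mathcal E^\lambda_{0,T}\le Ce^{-c|\xi|^2}, \tag{4.5}$$

uniformly in $\lambda$ and $p$, and locally uniformly in $\eta_1$. For fixed $\lambda$, the matrix $D[\ell_\lambda]$ is bounded and continuous in $p$. So both sides of the smoothed formula are continuous in $\eta_1$, and the formula holds for every $\eta_1$.

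Now let $\lambda\to0$. The left side converges by Lemma 3.2. Under the bridge $p\ne0$ almost everywhere, so $z^\lambda\to z$ uniformly and $\mathcal E^\lambda\to\mathcal E$. The right side converges by (4.5) and Lemmas 3.3 and 4.1. ∎

We return to the original units. Let $h_p$ be the solution of $h^{(n)}=\sigma M\operatorname{sign}p-x^{(n)}$ that is orthogonal in $L_2[0,1]$ to the polynomials of degree less than $n$. Let $P_1,\dots,P_n$ be an orthonormal basis of these polynomials.

**Theorem 4.2.** *Let $n\ge1$, $\varepsilon>0$ and $x\in\mathbf K_n$. With respect to the centered Gaussian measure with covariance $\varepsilon^2G$, the adjoint variable* (1.4) *has the density*

$$\det(1+G\ell)\,\exp\Big\{-\frac1{\varepsilon^2}\int_0^1\Big(M|p|-\sigma x^{(n)}p+\frac12h_p^2\Big)dt\Big\}. \tag{4.6}$$

*Moreover,*

$$\hat x=x+h_p+\varepsilon\sum_{j=1}^nN_jP_j,$$

*where $N_1,\dots,N_n$ are standard normal and independent of each other and of $p$.*

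**Proof.** The measure $\ell$ does not change when $M$ and $p$ are divided by $\varepsilon$, so we may take $\varepsilon=1$. Put $\eta_0=\eta_1=0$ in (4.3) and write $h=h_p+\sum N_jP_j$. For fixed $p$, the map $\xi\mapsto N$ is affine, and its linear part depends only on $n$. By (2.2), $\mathcal E_{0,1}$ is the exponential in (4.6) times $e^{-|N|^2/2}$.

This proves the theorem up to a constant factor in (4.6) that depends only on $n$. The proof of (4.3) is also valid for $M=0$ and $\theta=0$, which shows that the factor is $1$. ∎

**Corollary 4.1.** *Under the same assumptions, almost surely $|\hat x^{(n)}|=M$ almost everywhere. For $n=1$, the switching points of $\hat x'$ form a set of Hausdorff dimension $1/2$. For $n\ge2$, the switching points of $\hat x^{(n)}$ are locally finite in $(0,1)$. As $t\to0$, their number in $[t,1/2]$, and also in $[1/2,1-t]$, is almost surely asymptotic to*

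$$\frac1{2\pi}\sqrt{\frac{2n-1}{2n-3}}\;\log\frac1t .$$

**Proof.** The switching points are the points near which $p$ takes both signs. By Theorem 4.2 it suffices to prove the assertions for the Gaussian bridge, and only the last one needs an argument.

On $[0,1/2]$ the bridge is equivalent to $\mathbf W_0$. Under $\mathbf W_0$, the process $X(s)=e^{-(n-1/2)s}p(e^s)$ is stationary Gaussian with covariance tending to zero, hence ergodic. Further,

$$\frac{\operatorname{Var}X'}{\operatorname{Var}X}=\frac{\operatorname{Var}p'(1)}{\operatorname{Var}p(1)}-\Big(n-\frac12\Big)^2=\frac{2n-1}{4(2n-3)}.$$

By Rice's formula, the intensity of zeros of $X$ is $1/\pi$ times the square root of this ratio. The ergodic theorem gives the result at $0$. The other end is symmetric. ∎

## 5. Hidden Markov property and a product formula

Let $\mathbf X=\mathbb R^{2n}\times\mathcal S$, with points $e=(z,S)$, and let $m$ be the product of Lebesgue and counting measure. Starting at time $s$ from $z=(\eta,\xi)$, define for $\phi\ge0$

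$$Q_{s,t}\phi(z,S)=\sum_{S'}\mathbf W_\eta\big[\mathcal E_{s,t}\,D_{s,t}(S,S')\,\phi(z(t),S')\big], \tag{5.1}$$

$$g_s(z,S)=q_{T-s}(\eta,0)\,\mathbf W_{\eta,0}\big[\mathcal E_{s,T}\,D_{s,T}(S,S_1)\big]. \tag{5.2}$$

The value $+\infty$ is allowed, and $0\cdot\infty=0$. The weights $\mathcal E$ and $D$ are almost surely multiplicative over adjacent intervals. Hence $Q_{r,s}Q_{s,t}=Q_{r,t}$ and $Q_{s,t}g_t=g_s$.

Formula (5.2) is the Feynman–Kac solution of the linear system

$$\partial_tg+\mathcal Lg+Ag+2M\delta(z_1)Bg=0,\qquad g_T(z,S)=\delta(\eta)\,\mathbf 1\{S=S_1\}, \tag{5.3}$$

$$\mathcal L=\frac12\frac{\partial^2}{\partial z_n^2}+\sum_{i<2n}z_{i+1}\frac\partial{\partial z_i}+\big(\sigma M\operatorname{sign}z_1-\theta(t)\big)\frac\partial{\partial z_{2n}} .$$

Its coefficients are singular, and we always understand (5.3) in the sense of (5.1) and (5.2).

The system has a symmetry that reverses time and exchanges particles with holes. Put

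$$z_i^*=(-1)^{i-1}z_i,\qquad (z,S)^*=(z^*,S^c),\qquad \phi^*(e)=\phi(e^*).$$

Replace $p(t),h(t),\theta(t)$ by $p(T-t)$, $(-1)^nh(T-t)$, $\theta(T-t)$. This has the following effects.

1. The state $z(t)$ becomes $z^*(T-t)$. The equation for $h$ and the weight $\mathcal E$ are preserved.
2. Bridges go to bridges, and $q_t(\eta,\eta')=q_t(\eta'^*,\eta^*)$ by (4.1).
3. The entry $D(S,S')$ of the original path equals the entry $D(S'^c,S^c)$ of the reversed path, since $A(S,S')=A(S'^c,S^c)$ and $B(S,S')=B(S'^c,S^c)$.

Note also that, for fixed $p$, the map $\xi(s)\mapsto\xi(t)$ preserves Lebesgue measure. Let $\check g$ be the function (5.2) computed with $\theta(T-\cdot)$ in place of $\theta$.

**Theorem 5.1.** *Let $|\theta|\le M$, and let $z(t)$ consist of the jets of the adjoint variable and of $\hat x-x$. On an extension of the probability space there is a particle trajectory $S(t)$ from $S_0$ to $S_1$, with $B$-jumps only at zeros of $p$, such that $e(t)=(z(t),S(t))$, $0<t<T$, is a Markov process. Its transition kernel is*

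$$g_s(e)^{-1}\,Q_{s,t}(e,de')\,g_t(e').$$

*For $0<t<T$, the vector $z(t)$ has the density*

$$\rho_t(z)=\sum_{S\in\mathcal S}\check g_{T-t}(z^*,S^c)\;g_t(z,S). \tag{5.4}$$

**Proof.** By Lemma 4.1 and Theorem 4.1, the mass $D_{0,T}(S_0,S_1)$ of the particle trajectories is almost surely finite, and it is at least $J_0$. Given $z$, draw $S(\cdot)$ from the normalized measure on trajectories.

Fix $0<t_1<\dots<t_k<T$. The mass of the trajectories with prescribed values $S(t_i)$ is the product of the corresponding entries of $D_{0,t_1},\dots,D_{t_k,T}$. In (4.3), the normalization cancels the factor $D_{0,T}(S_0,S_1)$. Condition the bridge on $\eta(t_1),\dots,\eta(t_k)$, and integrate over $\xi(t_1)$ instead of $\xi(0)$. The piece on $[0,t_1]$ contributes

$$q_{t_1}(0,\eta)\,\mathbf W_{0,\eta}\big[\mathcal E_{0,t_1}D_{0,t_1}(S_0,S)\big],$$

where $h$ has the prescribed jet at $t_1$. By time reversal this equals $\check g_{T-t_1}(z^*,S^c)$. So the law of $(e(t_1),\dots,e(t_k))$ is

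$$\check g_{T-t_1}(e_1^*)\,m(de_1)\,Q_{t_1,t_2}(e_1,de_2)\cdots Q_{t_{k-1},t_k}(e_{k-1},de_k)\,g_{t_k}(e_k).$$

For $k=1$ this gives (5.4) and shows that $0<g_t(e(t))<\infty$ almost surely. For general $k$ it gives the Markov property with the stated kernel. ∎

## 6. Passage to small noise

In the rescaled problem $M=1$ and the interval is long. We need bounds that are uniform in its length.

**Lemma 6.1.** *Let $M=1$, $|\theta|\le1-\mu$ with $\mu>0$, and $|\eta_0|,|\eta_1|\le1$. There are $T_0,c,C$, depending only on $n$ and $\mu$, such that the extremal $z^{\eta_0,\eta_1}$ satisfies*

$$\mathbf E\exp\big(c|\xi(t)|^2\big)\le C,\qquad 0\le t\le T,\quad T\ge T_0. \tag{6.1}$$

*Moreover, with the supremum taken over $t$ and all such $\theta,\eta_0,\eta_1$,*

$$\lim_{K\to\infty}\ \limsup_{T\to\infty}\ \sup\mathbf P\big(|\eta(t)|>K\big)=0. \tag{6.2}$$

**Proof.** Split $[0,T]$ into $N=\lfloor T\rfloor$ equal cells $[t_{j-1},t_j]$. Put $\xi_j=\xi(t_j)$ and

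$$Y_j=1+\max_{[t_{j-1},t_j]}|w-w(t_{j-1})|^2 .$$

On a cell, an admissible $y$ differs from its Taylor polynomial at either end by a function with Lipschitz norm at most $C$. So its jet $\xi^y$ satisfies

$$c\big(|\xi^y_{j-1}|^2+|\xi^y_j|^2\big)-CY_j\le I_{t_{j-1},t_j}(y)\le C\big(|\xi_j^y|^2+Y_j\big), \tag{6.3}$$

with constants depending only on $n$.

Let $R$ be a number to be chosen below. Consider the polynomial of degree less than $2n$ that joins a jet of norm at most $R$ to the zero jet across $l$ cells. Its $n$-th derivative is at most $CR/l$ in absolute value. Fix $l=l(R)$ with $CR/l\le\mu$, so that this polynomial is admissible, and put $T_0=2l+1$.

Suppose that $|\xi_i|>R$. Let $\alpha$ be the last index before $i$ with $|\xi_\alpha|\le R$, or $0$ if there is none. Let $\beta$ be the first such index after $i$, or $N$ if there is none. If $\beta-\alpha\le2l<N$, then one of $|\xi_\alpha|,|\xi_\beta|$ is at most $R$, and so $|\xi_i|\le C_R$.

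If $\beta-\alpha>2l$, define $y$ on $[t_\alpha,t_\beta]$ as follows. At each end where $|\xi|\le R$, join the jet of $h$ to zero across $l$ cells. Put $y=0$ elsewhere. A boundary term in (2.3) can then remain only at $0$ or $T$, where $|\eta|\le1$. Hence

$$I_{t_\alpha,t_\beta}(h)\le I_{t_\alpha,t_\beta}(y)+|\xi_\alpha|+|\xi_\beta| .$$

By (6.3),

$$\sum_{j=\alpha}^\beta|\xi_j|^2\le C_R+C\sum_{j=\alpha+1}^\beta Y_j,$$

where $C$ does not depend on $R$. The left side is at least $|\xi_i|^2$ and at least $R^2(\beta-\alpha-1)$. So in all cases

$$|\xi_i|^2\le C_R+\max_{\alpha\le i\le\beta}\ \sum_{j=\alpha+1}^\beta(CY_j-R^2).$$

The $Y_j$ are independent and have uniformly exponential tails. Choose $c$ small and then $R$ large, so that $\mathbf E\exp\big(c(CY_j-R^2)\big)\le1/2$. The corresponding exponential moment of the maximum is at most $\sum_{d\ge0}(d+1)2^{-d}$. This proves (6.1) at the nodes, and hence everywhere.

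If $p$ has no zero on a given interval of length $r$, then $h^{(n-1)}$ changes across it by at least $\mu r$. By (6.1) this has probability at most $C/r^2$. For $T\ge4nr$, choose $n$ intervals of length $r$, separated by gaps of length $r$, within distance $2nr$ of $t$. On these intervals $p$ differs from its Taylor polynomial at $t$ by at most

$$C_r\Big(1+|\xi(t)|+\max_{|s-t|\le2nr}|w(s)-w(t)|\Big).$$

If each interval contains a zero of $p$, Lagrange interpolation bounds $|\eta(t)|$ by an expression of the same form. Since $r$ is arbitrary, (6.2) follows. ∎

**Lemma 6.2.** *For $|\vartheta|<1$ there is a stationary extremal $Z_\vartheta$ on the whole line, with $M=1$ and $\theta\equiv\vartheta$, that has the following property. Let $z_j$ be extremals as in Lemma 6.1, with a common $\mu$, on intervals whose ends tend to $-\infty$ and $+\infty$. If $\theta_j\to\vartheta$ locally in $L_1$, then $z_j\to Z_\vartheta$ in distribution, for the topology of locally uniform convergence.*

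**Proof.** Take two such sequences driven by the same two-sided Wiener process. By Lemma 6.1 and (2.1) they are jointly tight. Any limit consists of two extremals $z,\tilde z$ on the line with $\theta\equiv\vartheta$ and the same $w$. The families $\{z(t)\}$ and $\{\tilde z(t)\}$ are bounded in probability. We show that $z=\tilde z$.

By (2.4), the process $\omega_t=\omega(p-\tilde p,h-\tilde h)(t)$ is nondecreasing. It is bounded in probability, so it has finite limits at $\pm\infty$, and $\int_{\mathbb R}(h-\tilde h)^2<\infty$. Since $|(h-\tilde h)^{(n)}|\le2$, the jet of $h-\tilde h$ tends to zero at $\pm\infty$. Thus $\omega_t\to0$ in probability at both ends, and (2.4) gives $h=\tilde h$.

Now $p-\tilde p$ is a polynomial that is bounded in probability, hence a constant. Almost surely neither $p$ nor $\tilde p$ keeps a strict sign on the whole line, since otherwise $|h^{(n-1)}(t)|\to\infty$. So $p+\tilde p$ vanishes somewhere. If the constant were not zero, $p$ and $\tilde p$ would have opposite signs near that point, which contradicts $h=\tilde h$.

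It follows that all subsequential limits of all such sequences have the same law. Shifting the intervals shows that this law is stationary. ∎

Let $r_n(\vartheta)$ be the second moment of the coordinate $h(0)=z_{n+1}$ of $Z_\vartheta(0)$, and put $d_\varepsilon=(\varepsilon/M)^{2/(2n+1)}$.

**Theorem 6.1.** *Let $\operatorname{ess\,sup}|x^{(n)}|<M$. Let $t_0\in(0,1)$ be a Lebesgue point of $x^{(n)}$, and put $\vartheta=x^{(n)}(t_0)/M$. As $\varepsilon\to0$, the process*

$$h_\varepsilon(s)=\frac{(\hat x-x)(t_0+d_\varepsilon s)}{Md_\varepsilon^{\,n}}$$

*and its first $n-1$ derivatives converge in distribution, locally uniformly, to the component $\xi$ of $Z_\vartheta$. All moments at a fixed $s$ converge. Moreover,*

$$\lim_{\varepsilon\to0}\varepsilon^{-\frac{4n}{2n+1}}\,\mathbf E\int_0^1(\hat x-x)^2dt=M^{\frac2{2n+1}}\int_0^1r_n\big(x^{(n)}(t)/M\big)\,dt. \tag{6.4}$$

**Proof.** We have $\varepsilon=Md_\varepsilon^{\,n+1/2}$. By Brownian scaling, $h_\varepsilon$ is the estimation error on $[-t_0/d_\varepsilon,(1-t_0)/d_\varepsilon]$ with unit noise, unit bound and $\theta(s)=x^{(n)}(t_0+d_\varepsilon s)/M$. Lemma 6.2 gives the convergence in distribution. The bound (6.1) gives convergence of moments, and then (6.4) by dominated convergence in $t_0$. ∎

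## 7. The limit law and the stationary Kolmogorov system

Let $M=1$ and $\theta\equiv\vartheta$ with $|\vartheta|<1$, and write $Q_t=Q_{0,t}$. Introduce the symmetric form $[\phi,\chi]=\int\phi^*\chi\,dm$. The time reversal of Section 5 gives

$$[\phi,Q_t\chi]=[Q_t\phi,\chi],\qquad\phi,\chi\ge0. \tag{7.1}$$

In particular, $Q_t$ respects equality almost everywhere. We first prove a lower bound for the kernel.

**Lemma 7.1.** *For every compact $K\subset\mathbf X$ and every sufficiently large $L$ there is $c>0$ such that $Q_L\phi\ge c\int_K\phi\,dm$ on $K$ for all $\phi\ge0$.*

**Proof.** We may assume that $K=K^*$. There is a compact set $K'=K'^*\subset\{z_1\ge1\}$ with $Q_1\mathbf 1_{K'}\ge c$ on $K$. Indeed, $D(S,S)\ge1$, and it suffices to retain the paths with $|p^{(n-1)}(t)-p^{(n-1)}(0)-bt|<1$ on $[0,1]$ for a large $b$. By (7.1), $\int_{K'}Q_1\phi\,dm\ge c\int_K\phi\,dm$. Since $Q_{L+2}=Q_1Q_LQ_1$, it is enough to treat $K\subset\{z_1\ge1\}$, with $\phi$ vanishing outside $K$.

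Keep only the term $k=2n$ in (3.3). By (4.2),

$$Q_L\phi(z,S)\ge\sum_{S'}\iint q_L(\eta,\eta')\,\Gamma_{0,L}(\mathbf t)(S,S')\,\gamma(\mathbf t)\,\mathbf W_{\eta,\eta'}\big[\mathcal E_{0,L}\,\phi(\eta',\xi(L),S')\,\big|\,p(\mathbf t)=0\big]\,d\mathbf t\,d\eta'. \tag{7.2}$$

The $A$-jumps lead from every configuration to $S_1$, and from $S_0$ to every configuration. Also, $n$ jumps of type $B$, with $A$-jumps between them, lead from $S_1$ to $S_0$. Making this passage twice shows that all entries of $\Gamma_{0,L}(\mathbf t)$ are positive. So the factors in front of the expectation are bounded below when $\mathbf t$ ranges over a compact subset of the open simplex.

*The case $n\ge2$.* Let $P$ minimize $\int_0^1(|P|-\sigma\vartheta P)$ among monic polynomials of degree $2n$. Then $\operatorname{sign}P-\sigma\vartheta$ is orthogonal to all polynomials of lower degree. This function has the sign of $P$, so $P$ has $2n$ simple zeros in $(0,1)$. Denote their vector by $\tau^\circ$.

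For $\tau$ near $\tau^\circ$, let $\Xi(\tau)$ be the jet at $1$ of the function with zero jet at $0$ and $n$-th derivative $\sigma\operatorname{sign}\prod(t-\tau_i)-\vartheta$. Then $\Xi(\tau^\circ)=0$. The derivative of $\Xi$ is a Vandermonde matrix up to nonzero row and column factors, so it has rank $n$. Hence, for a small closed ball $V$ around $\tau^\circ$, the image of Lebesgue measure on $V$ dominates a multiple of Lebesgue measure on a neighborhood $O$ of zero.

Take $\mathbf t=L\tau$ with $\tau\in V$. Let $\Omega_{\mathbf t}$ be the event that the $t_i$ are the only zeros of $p$ and are simple. On this event

$$\xi(L)=\Theta\xi+\Lambda\,\Xi(\tau),\qquad\Lambda=\operatorname{diag}(L^n,\dots,L),$$

where $\Theta$ transports the jet of a polynomial of degree less than $n$ from $0$ to $L$. For jets $\xi,\xi'$ occurring in $K$ we have $|\Lambda^{-1}(\xi'-\Theta\xi)|\le C/L$. So this vector lies in $O$ when $L$ is large.

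It remains to bound $\mathbf W_{\eta,\eta'}[\mathcal E_{0,L};\Omega_{\mathbf t}\mid p(\mathbf t)=0]$ from below. The support of the conditioned Gaussian measure consists of all $C^{n-1}$ functions with the given end jets that vanish at $\mathbf t$. The set $\Omega_{\mathbf t}$ is open in this support. It is not empty, since it contains $\prod(t-t_i)$ times the exponential of a suitable polynomial. So the expectation is positive.

Gaussian regression realizes the conditioned paths as continuous functions of $(\eta,\eta',\mathbf t)$ with values in $C^{n-1}\subset C^1$. By Fatou's lemma, the expectation is lower semicontinuous in $(z,\eta',\mathbf t)$. It is therefore bounded below on our compact set, and (7.2) gives the assertion.

*The case $n=1$.* Take $t_1\in[1,2]$ and $t_2\in[L-2,L-1]$. The conditioned path consists of three independent Brownian bridges. By Lévy's theorem, the time that the middle bridge spends above zero is uniformly distributed. So, given the outer bridges, $h(L)$ is uniform on an interval whose ends are within a bounded distance of $-(1+\vartheta)L$ and $(1-\vartheta)L$. For large $L$ this interval contains all values of $h$ occurring in $K$.

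Let $\mathcal F$ be generated by the outer bridges and the sign function of the middle one. Then $h(L)$ is $\mathcal F$-measurable. By (2.2), $\log\mathcal E_{0,L}\ge-C_L-2\int_0^L|p|$. Given $\mathcal F$, the excursions of the middle bridge are Brownian excursions of known lengths [15]. So the conditional mean of $\int_{t_1}^{t_2}|p|$ is at most $CL^{3/2}$. By Jensen's inequality, the conditional mean of $\mathcal E_{0,L}$ given $\mathcal F$ is at least

$$c_L\exp\Big(-2\int_{[0,t_1]\cup[t_2,L]}|p|\Big).$$

This depends only on the outer bridges, and its mean is bounded below. Again (7.2) gives the assertion. ∎

**Theorem 7.1.** *Let $n\ge1$ and $|\vartheta|<1$. Up to null sets, there is exactly one locally integrable function $g\ge0$ on $\mathbf X$ such that*

$$Q_tg=g\ \text{ a.e. for every }t>0,\qquad [g,g]=1. \tag{7.3}$$

*The limit process $Z_\vartheta$ is distributed as the first component of the stationary Markov process on $\mathbf X$ with invariant density $g^*g$ and transition kernel $g(e)^{-1}Q_t(e,de')g(e')$. In particular, $Z_\vartheta(0)$ has the density*

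$$\rho_\vartheta(z)=\sum_{S\in\mathcal S}g(z^*,S^c)\,g(z,S), \tag{7.4}$$

*and the constant in* (6.4) *is $r_n(\vartheta)=\int z_{n+1}^2\,\rho_\vartheta(z)\,dz$.*

*Further, let $\phi(z,S)=\varphi(\eta)\mathbf 1\{S=S_1\}$, where $\varphi$ is the uniform density on the unit ball. Then $Q_T\phi\to g$ locally in $L_1$ as $T\to\infty$.*

**Proof.** Put $\phi_r=\phi\,\mathbf 1\{|\xi|\le r\}$. Consider the extremal whose boundary values $\eta_0,\eta_1$ have density $\varphi$ and are independent of each other and of $w$. By Theorem 4.1, $[\phi_r,Q_T\phi_r]$ is the probability that $|\xi|\le r$ at both ends. So (6.1) gives

$$1-C/r^2\le[\phi_r,Q_T\phi_r]\le1,\qquad T\ge T_0. \tag{7.5}$$

*Construction.* Fix $r$ such that the left side of (7.5) is positive. By Lemma 7.1 there are $L\ge T_0$ and a positive multiple $\kappa$ of $\phi_r$ such that

$$\bar Q\chi=Q_L\chi-\kappa\,[\kappa,\chi]$$

is a nonnegative kernel. It also satisfies (7.1). Put $U_0=1$, $U_j=[\kappa,Q_{(j-1)L}\kappa]$ and $b_j=[\kappa,\bar Q^{j-1}\kappa]$. Expanding the powers of $Q_L$ gives

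$$Q_{jL}\kappa=\sum_{i=0}^jU_{j-i}\,\bar Q^i\kappa,\qquad U_j=\sum_{i=1}^jb_iU_{j-i}\quad(j\ge1). \tag{7.6}$$

By (7.5), the $U_j$ with $j\ge2$ lie between two positive constants. Therefore $1-\sum b_jy^j=\big(\sum U_jy^j\big)^{-1}$ has exact order $1-y$ as $y\uparrow1$. It follows that $\sum b_j=1$ and $\nu:=\sum jb_j<\infty$. The sequence is aperiodic, so the renewal theorem gives $U_j\to1/\nu$.

Define

$$g=\nu^{-1/2}\sum_{i\ge0}\bar Q^i\kappa .$$

Then $[\kappa,g]=\nu^{-1/2}$ and $Q_Lg=g$. Also $[g,g]=\nu^{-1}\sum_{i,j\ge0}b_{i+j+1}=1$. By Lemma 7.1, $g=Q_{jL}g$ is bounded away from zero on every compact set. Since $[g,g]=1$, it is also locally integrable.

*Uniqueness.* Let $\tilde g\ge0$ be locally integrable with $Q_L\tilde g=\tilde g$ almost everywhere. Iterating $\tilde g=\bar Q\tilde g+\kappa[\kappa,\tilde g]$ shows that

$$\chi=\tilde g-\nu^{1/2}[\kappa,\tilde g]\,g\ge0 .$$

This function is $Q_L$-invariant and $[\kappa,\chi]=0$. By Lemma 7.1 it vanishes almost everywhere. So $\tilde g$ is a multiple of $g$.

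*Invariance for all $t$.* The function $Q_tg$ is $Q_L$-invariant. If $t+t'$ is a multiple of $L$, then $[Q_tg,Q_{t'}g]=1$. For large $t'$, the function $Q_{t'}g$ is bounded away from zero on any given compact set. So $Q_tg$ is locally integrable, and $Q_tg=c(t)g$ almost everywhere. The function $c(t)=[g,Q_tg]$ is measurable, $c(s+t)=c(s)c(t)$, and $c(L)=1$. Hence $c\equiv1$. This proves existence and uniqueness in (7.3). In particular, $g$ does not depend on $r$ or $L$.

*Identification of the limit.* Each $Q_t$ is a contraction for the norm $\|\chi\|=[g,|\chi|]$. By (7.6) and dominated convergence, $\|Q_{jL}\kappa-[g,\kappa]g\|\to0$. Also $\kappa\le\nu^{1/2}g$. Consequently

$$\big\|Q_T\phi_r-[g,\phi_r]\,g\big\|\to0\quad(T\to\infty),\qquad Q_T\phi_r\le C_r\,g\ \text{ a.e.} \tag{7.7}$$

By (7.1) and (7.3), the measures

$$g^*(e_1)\,m(de_1)\,Q_{t_2-t_1}(e_1,de_2)\cdots Q_{t_k-t_{k-1}}(e_{k-1},de_k)\,g(e_k) \tag{7.8}$$

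are the finite-dimensional distributions of a stationary Markov process. Denote its expectation by $\mathbf E^g$.

Let $F=F(z(t_1),\dots,z(t_k))$ be continuous with $0\le F\le1$. Take the extremal with random boundary values as above, now on $[-T,T]$. By Theorem 4.1 and (7.1), the expectation $\mathbf E[F;\,|\xi(\pm T)|\le r]$ is the integral of $F$ against (7.8), with $g^*$ replaced by $(Q_{T+t_1}\phi_r)^*$ and $g$ replaced by $Q_{T-t_k}\phi_r$. By (7.7), it tends to $[g,\phi_r]^2\,\mathbf E^gF$. Lemma 6.2 and (6.1) now give

$$\big|\mathbf EF(Z_\vartheta)-[g,\phi_r]^2\,\mathbf E^gF\big|\le C/r^2 .$$

Let $r\to\infty$. The choice $F=1$ gives $[g,\phi]=1$, and then $\mathbf EF(Z_\vartheta)=\mathbf E^gF$ for all $F$.

Finally, $\|\phi-\phi_r\|\to0$ as $r\to\infty$, so (7.7) yields $\|Q_T\phi-g\|\to0$. This implies local convergence in $L_1$, because $g$ is bounded away from zero on compact sets. ∎

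**Remark 7.1.** For $n=1$ the solution $g$ is a gradient. Let $U(p,h)$ be the probability that $p(t)\to+\infty$ for the diffusion

$$dp=h\,dt-dw,\qquad dh=(\operatorname{sign}p-\vartheta)\,dt$$

started at $(p,h)$. This diffusion reaches the set $\{ph\ge0\}$ in finite time. From that set, $p$ escapes to $+\infty$ or $-\infty$ with probability bounded away from zero. So it escapes almost surely.

Let $\Phi$ be the distribution function of $\varphi$. Then $\mathbf E\Phi(p(T))\to U$. The gradient of $\mathbf E\Phi(p(T))$ in the starting point is $Q_T\phi$. For (3.1) this follows from Lemma 3.1, and one may let $\lambda\to0$ because the maximum of Brownian local time has all exponential moments. Hence $g=\nabla U$, and

$$\rho_\vartheta(p,h)=U_p(p,h)\,U_h(p,-h)+U_h(p,h)\,U_p(p,-h).$$

This is the counterpart of Chernoff's formula [2] for the Lipschitz class, and (7.4) is its form for an arbitrary order.

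**Remark 7.2.** All results carry over to the classes $M_1\le x^{(n)}\le M_2$ with finite bounds, by subtracting $(M_1+M_2)t^n/(2\,n!)$ from the signal. These include the monotone and the convex signals with bounded highest derivative considered in [8, Section 6]. The results of Sections 4 and 5 allow the signal to touch the bounds. The limit theorems are proved only when $x^{(n)}$ stays away from them.
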